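# Identifying Generic Underactuated Linear Systems from One Reachable Set, up to Time Reversal and Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a discrete-time linear system can be identified from one exactly known reachable set. We consider $n$ states and $m<n$ inputs, with the input set and the initial state unknown. For every convex input body and almost every state matrix, one reachable set at an unknown time $N\ge n+2m+1$ determines $N$, the state matrix, and the image of the input set in the state space. The only ambiguities are time reversal, translation of that image, and a sign when it is centrally symmetric. For polytopic input sets and known $N$, the same conclusion holds if and only if $(N-1)m>n$, and we give a procedure that recovers the dynamics. A second reachable set at any other time removes the time reversal. The generic uniqueness theorem of Shafa, Dong, and Ornik required consecutive reachable sets, a single input, a known input set, and a zero initial state. We also show that their conjecture on symmetric inputs, read with independent signs, holds exactly when $n$ is a power of two.

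## I. Introduction

This paper asks whether one reachable set of a control system is enough to determine its dynamics. Shafa, Dong, and Ornik [1] proposed identification from reachable sets for situations, such as the observation of a swarm, in which individual trajectories are unavailable. Their main theorem concerns a single-input system that starts at the origin and has a known, asymmetric input interval. It states that the sequence of reachable sets generically determines the system. They proved uniqueness up to signs for symmetric intervals in dimension two, and conjectured it in every dimension. They left multiple inputs, nonzero initial states, and nonconsecutive observations open.

We treat these three questions together, without assuming that the input set is known. For $m<n$ inputs and almost every state matrix, the reachable set at time $N$ determines the system, up to time reversal, translation, and sign, in each of the following cases.

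| Input set | Observation time | Condition |
|---|---|---|
| polytope | known | $N>n/m+1$ (also necessary) |
| polytope | unknown | $N\ge n/m+3$ |
| any convex body | unknown | $N\ge n+2m+1$ |

Uniqueness holds against all competing systems with $m$ inputs, including nongeneric ones. The method of [1] subtracts consecutive reachable sets to isolate the contribution of each time step. With one set there is nothing to subtract, so both the contributions and their order must be found from the shape of their sum.

The closest other results are the continuous-time uniqueness theorems of Hájek [2] and of Hautus and Olsder [3] for systems with coinciding reachable sets. There the input set is prescribed; in [3] it is a $p$-norm ball with $p\ne2$. Missing order information is also the subject of learning from unordered states [4] and of unlabeled sensing [5], [6], where the individual samples are given. We borrow three general ideas. Turning a coincidence at a generic point into a polynomial identity is standard in reconstruction from unlabeled distances [7], [8]. Fourier transforms of homogeneous functions are an established tool in convex geometry [9]. The linear invariants in our procedure are used in [10] to compute symmetries of polyhedra.

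Section II formulates the problem. Section III proves the uniqueness theorem and settles the conjecture of [1]. Section IV gives the recovery procedure, and Section V works through two examples.

### A. Notation

We write $\oplus$ for the Minkowski sum, and $\mathcal X\simeq\mathcal Y$ when the two sets are translates. All subspaces are linear. The support function of a nonempty compact convex set is $h_{\mathcal X}(\xi)=\max_{x\in\mathcal X}\xi^Tx$. It is additive under $\oplus$, and $\mathcal X\simeq\mathcal Y$ if and only if $h_{\mathcal X}-h_{\mathcal Y}$ is linear [11]. For a matrix $M$ we set $(M_*f)(\xi)=f(M^T\xi)$, so that $M_*h_{\mathcal X}=h_{M\mathcal X}$.

For a polytope $\mathcal X$, let $D(\mathcal X)$ be the set of its *edge vectors* $\pm(x-y)$, where $[x,y]$ ranges over the edges. A segment counts as its own edge.

## II. Problem Statement

Throughout, $1\le m<n$. Consider the system

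$$x[i+1]=Ax[i]+Bu[i],\qquad u[i]\in\mathcal U,\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\mathcal U\subset\mathbb R^m$ is nonempty, compact, and convex. Its trajectories depend on $B$ and $\mathcal U$ only through $\mathcal K=B\mathcal U$.

**Definition 1.** A *model* is a pair $(A,\mathcal K)$, where $A\in\mathbb R^{n\times n}$ and $\mathcal K$ is a nonempty compact convex subset of an $m$-dimensional subspace of $\mathbb R^n$. Its reachable set from the origin at time $N\ge1$ is

$$\mathcal R_N(A,\mathcal K)=\mathcal K\oplus A\mathcal K\oplus\dots\oplus A^{N-1}\mathcal K.$$

The reachable set from $x[0]$ is the translate of this set by $A^Nx[0]$. To allow unknown initial states, we therefore compare sets up to translation.

**Problem 1.** Given $(A,\mathcal K)$ and $N$, find all models $(A',\mathcal K')$ and times $N'$ such that

$$\mathcal R_N(A,\mathcal K)\simeq\mathcal R_{N'}(A',\mathcal K').\tag{2}$$

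**Problem 2.** Compute such a model from the observed set.

For the true system we assume that $B$ has rank $m$ and $\mathcal U$ has nonempty interior. Thus $\mathcal K$ has nonempty interior in the $m$-dimensional subspace $E=\operatorname{Im}B$. We fix any such $\mathcal K$. The competing model is unrestricted.

## III. Uniqueness of the Identified Model

Three ambiguities in Problem 1 cannot be avoided. We may translate $\mathcal K$. We may replace $A$ by $-A$ when $-\mathcal K\simeq\mathcal K$. Finally, for invertible $A$, the *time reversal* $(A^{-1},A^{N-1}\mathcal K)$ produces the same summands in the opposite order. The restriction $m<n$ is also needed, since otherwise $(I,\frac1N\mathcal R_N(A,\mathcal K))$ would always be a competitor.

We first attach finitely many subspaces to $\mathcal K$ and use them to define the generic assumption. We then prove the rigidity lemmas that lead to the main theorem.

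### A. The Flats of a Convex Set

Let $f:\mathbb R^n\to\mathbb R$ be continuous and positively homogeneous of degree one. It is a tempered distribution, and we set $\Sigma(f)=\operatorname{supp}\hat f\setminus\{0\}$.

**Lemma 1.** Let $f,f'$ be such functions, $M$ an invertible matrix, $G$ a subspace, and $\mathcal X$ a nonempty compact convex set.

(a) $\Sigma(f+f')\subseteq\Sigma(f)\cup\Sigma(f')$ and $\Sigma(M_*f)=M\Sigma(f)$.

(b) $\Sigma(f)=\emptyset$ if and only if $f$ is linear.

(c) $\Sigma(h_{\mathcal X})\subseteq G$ if and only if $\mathcal X$ lies in a translate of $G$.

*Proof.* Part (a) follows from linearity and a change of variables. Distributions supported at the origin are the Fourier transforms of polynomials [12, Thm. 2.3.4], which together with homogeneity gives (b).

For (c), write $h=h_{\mathcal X}$ and let $\eta\in G^\perp$. Translating $\mathcal X$ does not change $\Sigma(h)$. If $\mathcal X\subseteq G$, then $\partial_\eta h=0$, so $(\eta^Tx)\hat h=0$. Hence $\Sigma(h)\subseteq G$.

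Conversely, suppose $\Sigma(h)\subseteq G$. A distribution of order $r$ annihilates test functions whose derivatives up to order $r$ vanish on its support [12, Thm. 2.3.3]. Since $\hat h$ has some finite order $r$, we get $(\eta^Tx)^{r+1}\hat h=0$, that is, $\partial_\eta^{r+1}h=0$. As $h$ is continuous, $t\mapsto h(t\eta)$ is a polynomial, and by homogeneity it is linear. Thus the width $h(\eta)+h(-\eta)$ vanishes for every $\eta\in G^\perp$. ∎

For a nonzero subspace $G$, write $f\equiv_Gf'$ if $\Sigma(f-f')\cap G$ is covered by finitely many proper subspaces of $G$. This equivalence relation has the following properties.

- **(P1)** It respects linear combinations and ignores linear functions. For invertible $M$, $f\equiv_Gf'$ if and only if $M_*f\equiv_{MG}M_*f'$.
- **(P2)** If $\Sigma(f)$ is covered by finitely many subspaces, none of which contains $G$, then $f\equiv_G0$.
- **(P3)** If $f\not\equiv_G0$, $c\neq0$, and $(cI)_*f\equiv_Gf$, then $c=\pm1$. Indeed, applying the relation twice gives $c^2f\equiv_Gf$.

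From now on, $h=h_{\mathcal K}$. Finite unions of subspaces are algebraic sets and are closed under intersection. Hence there is a smallest such union containing $\Sigma(h)$. We call its maximal subspaces $F_1,\dots,F_e$ the *flats* of $\mathcal K$. By Lemma 1(c) and minimality,

$$F_1+\dots+F_e=E,\qquad h\not\equiv_{F_i}0\quad\text{for all }i.\tag{3}$$

### B. Generic State Matrices

Let $\mathbb F\subset\mathbb R$ be the countable field generated by the coordinates of the following vectors:

- a basis of each flat;
- the vertices of $\mathcal K$, if it is a polytope;
- the center of $\mathcal K$ if $-\mathcal K\simeq\mathcal K$, and otherwise one vector $v_*\in\Sigma(h-h_{-\mathcal K})\subseteq E$.

A vector is *rational* if it lies in $\mathbb F^n$, and a subspace is rational if it has a rational basis. We call $A$ *free* if its entries are algebraically independent over $\mathbb F$. The matrices that are not free form a countable union of proper algebraic sets, so almost every matrix is free. A free matrix is invertible, and its transpose is free.

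For a vector Laurent polynomial $f(z)=\sum_kz^kv_k$, write $f(A)=\sum_kA^kv_k$.

**Lemma 2.** Let $A$ be free.

(a) If $f_1,\dots,f_r$, with $r\le n$, are linearly independent and have rational coefficients, then $f_1(A),\dots,f_r(A)$ are linearly independent.

(b) If $W_k$, $k\in\mathbb Z$, are rational subspaces and all $A^kW_k$ lie in one $m$-dimensional subspace, then $\sum_k\dim W_k\le m$. In particular, $A^kv\notin E$ whenever $k\ne0$ and $v\ne0$ is rational.

(c) For $N\ge1$, $E$ contains no nonzero $A^N$-invariant subspace.

*Proof.* For (a), multiply by a power of $z$ so that the $f_s$ are polynomials. The functionals $f\mapsto\beta^Tf(\lambda)$ separate polynomials. We can therefore choose $r$ pairs $(\lambda_j,\beta_j)$ with $\det[\beta_j^Tf_s(\lambda_j)]\ne0$. After a small perturbation the $\beta_j$ are independent, so some $A_0$ satisfies $\beta_j^TA_0=\lambda_j\beta_j^T$ for all $j$. The vectors $f_s(A_0)$ are then independent. Hence some $r\times r$ minor of $[f_1(A)\ \cdots\ f_r(A)]$ is a nonzero polynomial over $\mathbb F$, and it cannot vanish at a free matrix.

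If (b) failed, (a) would give $m+1\le n$ independent vectors in an $m$-dimensional subspace. For the special case take $W_0=E$ and $W_k=\mathbb Rv$.

For (c), take a nonzero rational $\eta\in E^\perp$. The invariant subspace is orthogonal to $(A^T)^{Nj}\eta$ for $0\le j<n$, and these vectors form a basis by (a). ∎

**Lemma 3.** Let $A$ be free, $F$ a rational subspace of dimension $0<d<n$, and $J$ a set of $n+1$ integers. If $XA^kF\subseteq A^kF$ for all $k\in J$, then $X$ is a scalar matrix.

*Proof.* If $d=1$, then by Lemma 2(a), $X$ has $n+1$ eigenvectors of which any $n$ are independent. Hence $X$ is scalar. If $d=n-1$, apply the same argument to $X^T$ and the lines $(A^T)^{-k}F^\perp$.

Let $2\le d\le n-2$. The hypothesis is a linear system in $X$ whose coefficients are rational functions of $A$ over $\mathbb F$. Its rank is maximal at a free matrix. It thus suffices to find one invertible $A_0$ for which all solutions are scalar.

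Identify $\mathbb R^n$ with the polynomials in $y$ of degree less than $n$, in such a way that $F$ consists of the multiples of $y^{n-d}$. Let $A_0p(y)=p(y-1)$. Given a solution $X\ne0$, put $\Phi(x,y)=X[(y-x)^{n-1}]$. This polynomial determines $X$ and has degree at most $n-1$ in each variable. The space $A_0^kF$ is spanned by $(y-k)^{n-1-a}$ for $0\le a<d$, so

$$\partial_x^a\partial_y^b\Phi(k,k)=0\qquad(a<d,\ b<n-d,\ k\in J).\tag{4}$$

Write $\Phi=(y-x)^rQ$ with $q(x)=Q(x,x)$ not identically zero. Then $\deg q\le2(n-1-r)$. If $r=n-1$, then $Q$ is constant and $X$ is scalar.

Suppose $r\le n-2$. Then $r=a+b$ for some $a<d$ and $b<n-d$, and (4) gives $q(k)=0$ for all $k\in J$. Since $|J|\ge5$, the degree bound forces $r\le n-4$. We may therefore write $r=a+b$ with $0\le a\le d-2$ and $0\le b\le n-d-2$.

In the coordinates $s=x-k$, $t=y-k$, the part of $\Phi$ of degree $r+1$ is $(t-s)^r(\alpha s+\beta t)$, where $(\alpha,\beta)=\nabla Q(k,k)$. By (4), its coefficients at $s^at^{b+1}$ and $s^{a+1}t^b$ vanish:

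$$\beta\binom ra=\alpha\binom r{a-1},\qquad\beta\binom r{a+1}=\alpha\binom ra.$$

Since $\binom ra^2>\binom r{a-1}\binom r{a+1}$, we get $\alpha=\beta=0$. Thus $q$ has $n+1$ multiple roots, contradicting $\deg q\le2n-2$. ∎

The next two lemmas give the sharper bounds for polytopes.

**Lemma 4.** Let $A$ be free. For $s=0,\dots,n$, let $k_s,l_s\ge0$ be integers and $v_s,w_s\in E$ nonzero rational vectors. Assume that the polynomials $z^{k_s}v_s$ are linearly independent and, if $m\ge2$, that $v_0$ and $v_1$ are not parallel. If $MA^{k_s}v_s=A^{l_s}w_s$ for all $s$, then $M=cA^\delta$ for some $c\ne0$ and $\delta\in\mathbb Z$.

*Proof.* The $2n\times(n+1)$ matrix with columns $(A^{k_s}v_s,A^{l_s}w_s)$ has rank at most $n$. Since $A$ is free, this remains true when $A$ is replaced by any matrix $A_0$. For $y=(\lambda,\beta)\in\mathbb R\times\mathbb R^n$, define

$$\phi(y)=(\lambda^{k_s}\beta^Tv_s)_{s=0}^n,\qquad\psi(y)=(\lambda^{l_s}\beta^Tw_s)_{s=0}^n.$$

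Take $A_0$ with independent left eigenvectors $\beta_j$ and eigenvalues $\lambda_j$. The vectors $\phi(y_1),\dots,\phi(y_n),\psi(y_1)$ lie in the row space of the above matrix, so they are dependent. By continuity they are dependent for all $y_1,\dots,y_n$.

The values of $\phi$ span $\mathbb R^{n+1}$, by the independence assumption. If $\phi(y_1)$ and $\psi(y_1)$ were independent, further values of $\phi$ would complete them to a basis. Hence they are always dependent, and for all $r,s$ we have the polynomial identity

$$\lambda^{k_s+l_r}(\beta^Tv_s)(\beta^Tw_r)=\lambda^{k_r+l_s}(\beta^Tv_r)(\beta^Tw_s).$$

It follows that $l_s-k_s=\delta$ is constant. Also $w_0=cv_0$ for some $c\neq0$. This is automatic if $m=1$; otherwise it holds because $\beta^Tv_0$ divides $(\beta^Tv_1)(\beta^Tw_0)$. The identity now gives $w_s=cv_s$ for every $s$. The vectors $A^{k_s}v_s$ span $\mathbb R^n$ by Lemma 2(a), so $M=cA^\delta$. ∎

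**Lemma 5.** Let $\mathcal X=\mathcal X_1\oplus\dots\oplus\mathcal X_r$ be a sum of polytopes and $L$ a line through the origin. Then $L$ meets $D(\mathcal X)$ if and only if it meets some $D(\mathcal X_s)$. If it does so for exactly one $s$, then $D(\mathcal X)\cap L=D(\mathcal X_s)\cap L$.

*Proof.* Consider the vectors $\xi\in L^\perp$ that are orthogonal to no edge vector of these polytopes outside $L$. They are dense in $L^\perp$, and each exposes a vertex or an edge parallel to $L$ in each polytope. Every edge parallel to $L$ is exposed in this way, because its normal cone has interior in $L^\perp$. Both claims follow because the exposed face of a sum is the sum of the exposed faces. ∎

### C. Uniqueness from One Reachable Set

**Theorem 1.** Fix $\mathcal K$ as in Section II, of dimension $m<n$. For Lebesgue-almost every $A$, the following holds for all $N,N'\ge1$ and all models $(A',\mathcal K')$. Suppose that (2) holds, together with one of these conditions:

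(i) $\mathcal K$ is a polytope, $N'=N$, and $(N-1)m>n$;

(ii) $\mathcal K$ is a polytope and $N\ge n/m+3$;

(iii) $N\ge n+2m+1$.

Then $N'=N$, and for some $\epsilon\in\{1,-1\}$ with $\epsilon\mathcal K\simeq\mathcal K$, either

$$A'=\epsilon A,\ \ \mathcal K'\simeq\mathcal K\qquad\text{or}\qquad A'=\epsilon A^{-1},\ \ \mathcal K'\simeq A^{N-1}\mathcal K.\tag{5}$$

Conversely, if $(N-1)m\le n$, then some system (1) with the same $\mathcal U$ has the same set $\mathcal R_N$ and violates (5). Cases (i) and (ii) and the converse hold for every free $A$.

*Proof.* Let $A$ be free. Write $M=A'$, $\mathcal R=\mathcal R_N(A,\mathcal K)$, $\rho=h_{\mathcal R}$, and $h'=h_{\mathcal K'}$. Let $E'$ be an $m$-dimensional subspace containing $\mathcal K'$. In all three cases $(N-1)m>n$, and so $N\ge3$. By (2),

$$M\mathcal R\oplus\mathcal K'\simeq\mathcal R\oplus M^{N'}\mathcal K'.\tag{6}$$

Steps 1–3 show that $M$ is a multiple of a power of $A$. Step 4 deduces (5), and Step 5 proves the converse.

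*Step 1: $M$ is invertible.* Put $G_{k,i}=A^kF_i$ for $k\in\mathbb Z$. By Lemma 2(b), $G_{k,i}\subseteq A^lE$ only if $l=k$. In particular, none of the $G_{k,i}$ contains another. By (3), (P1), and (P2), for every finite $\Lambda\subset\mathbb Z$,

$$\sum_{l\in\Lambda}A^l_*h\ \equiv_{G_{k,i}}\begin{cases}A^k_*h,&k\in\Lambda,\\0,&k\notin\Lambda,\end{cases}\qquad\text{and}\qquad A^k_*h\not\equiv_{G_{k,i}}0.\tag{7}$$

For $\Lambda=\{0,\dots,N-1\}$ the sum is $\rho$.

Suppose that the image of $M$ lies in a hyperplane $H$. Then $\Sigma(\rho)\subseteq E'\cup H$. By (7) and (P2), each $G_{k,i}$ with $0\le k<N$ lies in $E'$ or in $H$. Choose a rational basis $v_1,\dots,v_m$ of $E$ from the union of the flats. By Lemma 2(a), at most $m$ of the $Nm$ vectors $A^kv_p$ lie in $E'$, and at most $n-1$ lie in $H$. This contradicts $(N-1)m>n$.

*Step 2: cases (i) and (ii).* The set $\mathcal K'$ is a summand of a polytope, and hence is a polytope. By Lemmas 2(b) and 5,

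$$D(\mathcal R)=\bigcup_{k=0}^{N-1}A^kD(\mathcal K).\tag{8}$$

Choose a basis $v_1,\dots,v_m$ of $E$ from $D(\mathcal K)$. Let $T$ be the set of pairs $(k,p)$ with $0\le k<N$ and $MA^kv_p\in D(\mathcal R)$.

In case (i), Lemma 5 shows that the $N$ subspaces $M^lE'$, $0\le l<N$, cover the $Nm$ vectors $A^kv_p$. Each subspace contains at most $m$ of them, so each vector lies in exactly one. Every element of $D(\mathcal K)$ belongs to some such basis. Hence every edge vector of $\mathcal R$ lies in exactly one $M^lE'$, and Lemma 5 gives

$$D(\mathcal R)=\bigcup_{l=0}^{N-1}M^lD(\mathcal K').$$

Thus $M$ maps $D(\mathcal R)\setminus M^{N-1}E'$ into $D(\mathcal R)$, and $|T|\ge(N-1)m$.

In case (ii), (6) and Lemma 5 show that $(k,p)\in T$ unless $A^kv_p$ lies in $M^{-1}E'$ or $M^{N'-1}E'$. Hence $|T|\ge(N-2)m$. Note also that $N\ge5$ in this case.

In both cases $|T|\ge n+1$. If $m\ge2$, then also $|T|>N$, so two different values of $p$ occur in $T$. By (8), Lemma 4 applies and gives $M=cA^\delta$.

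*Step 3: case (iii).* Let $E''=M^{N'}E'$. By (6) and (P2),

$$M_*\rho\equiv_G\rho\qquad\text{whenever }G\not\subseteq E'\text{ and }G\not\subseteq E''.\tag{9}$$

By Lemma 2(b), there are at most $2m$ values of $k$ for which some $MG_{k,i}$ lies in $E'$ or $E''$. Choose a set $J\subseteq\{0,\dots,N-1\}$ of $n+1$ other values.

Fix $k\in J$ and $i$. By (7) and (9), $\rho\not\equiv_{MG_{k,i}}0$. By (P2), $MG_{k,i}\subseteq G_{l,j}$ for some $0\le l<N$ and some $j$. Then (9) also applies to $G_{l,j}$, so $M_*\rho\not\equiv_{G_{l,j}}0$. By (P2) again, $G_{l,j}\subseteq MG_{k',i'}$ for some $(k',i')$. Since no $G_{k,i}$ contains another, both inclusions are equalities. Together with (7) and (9), this gives

$$MG_{k,i}=G_{l,j},\qquad(MA^k)_*h\equiv_{G_{l,j}}A^l_*h.\tag{10}$$

Call the set $J$ together with the map $(k,i)\mapsto(l,j)$ a *pattern*. There are countably many patterns.

If $l-k=\delta$ is constant throughout the pattern, then $A^{-\delta}M$ preserves $A^kE=\sum_iG_{k,i}$ for every $k\in J$. Lemma 3 gives $M=cA^\delta$, with $|\delta|<N$.

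Now consider a pattern in which $l-k$ is not constant. Suppose that it occurs for two free matrices $A$ and $tA$, $t>0$, with invertible matrices $M$ and $M_1$ in (10). The subspaces $G_{k,i}$ are the same for both. Hence $M^{-1}M_1$ preserves $A^kF_1$ for $k\in J$, and $M_1=\mu M$ by Lemma 3. Comparing the two instances of (10), with $f=A^l_*h$, we obtain

$$(\mu t^{k-l}I)_*f\equiv_{G_{l,j}}f.$$

By (P3), $t^{l-k}=|\mu|$ throughout the pattern, so $t=1$. Each such pattern therefore occurs for at most one free matrix on each ray from the origin.

Let $\mathcal Z$ be the set of invertible $A$ for which (2) holds with some $N\ge n+2m+1$, some $N'$, and some model with $M\notin\bigcup_{|\delta|<N}\mathbb RA^\delta$. We have shown that each ray contains only countably many free elements of $\mathcal Z$.

The set $\mathcal Z$ is measurable. Indeed, the sets $\mathcal K'$ form a $\sigma$-compact space in the Hausdorff metric, by the Blaschke selection theorem [11]. For fixed $N,N'$, condition (2) is closed in $(A,M,\mathcal K')$, and the condition on $M$ is open. Thus $\mathcal Z$ is a countable union of projections of $\sigma$-compact sets. Integration in polar coordinates now shows that $\mathcal Z$ has measure zero. We exclude it.

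*Step 4: from $M=cA^\delta$ to (5).* By (2), $\rho-\sum_{l<N'}M^l_*h'$ is linear. By (7) and (P2), each $G_{k,i}$ with $0\le k<N$ lies in some $M^lE'=A^{\delta l}E'$ with $0\le l<N'$. Hence for each $i$ there is $k_i\in\mathbb Z$ with $G_{k_i,i}\subseteq E'$.

Let $W_k$ be the sum of the flats $F_i$ with $G_{k,i}\subseteq E'$. These spaces span $E$, and their dimensions add up to at most $m$ by Lemma 2(b). Their sum is therefore direct, and each $k_i$ is unique. Consequently, $G_{k,i}\subseteq M^lE'$ if and only if $k=k_i+\delta l$. It follows that

$$\{0,\dots,N-1\}\subseteq\{k_i+\delta l:0\le l<N'\},\tag{11}$$

so $\delta=\pm1$.

For $0\le l<N'$ and $G=M^lG_{k_i,i}$, property (P2) gives $\rho\equiv_GM^l_*h'$. By (P1), whether the right side is equivalent to zero does not depend on $l$. By (7), equality must then hold in (11), so $N'=N$.

If $\delta=-1$, replace the competitor by its time reversal. This preserves (2) and exchanges the alternatives in (5). We may thus assume that $\delta=1$. Then all $k_i=0$ and $E'=E$.

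Let $G\subseteq E$ be a nonzero rational subspace. Since $A^kG\subseteq A^lE$ only for $l=k$, we have $A^k_*h\equiv_{A^kG}M^k_*h'$ for $0\le k<N$. The cases $k=0$ and $k=1$ give $h\equiv_Gh'$ and $h\equiv_G(cI)_*h'$. Hence

$$h\equiv_G(cI)_*h.$$

Taking $G=F_1$ and using (P3), we get $c=\pm1$. If $c=-1$ and $-\mathcal K\not\simeq\mathcal K$, then taking $G=\mathbb Rv_*$ contradicts the choice of $v_*$. Thus $c\mathcal K\simeq\mathcal K$.

It follows that $\mathcal R_N(M,\mathcal K)\simeq\mathcal R\simeq\mathcal R_N(M,\mathcal K')$. With $f=h-h'$, the function $\sum_{k<N}M^k_*f$ is therefore linear. Applying $M_*$ and subtracting shows that $M^N_*f-f$ is linear. The span of $\Sigma(f)$ is thus an $A^N$-invariant subspace of $E$, and it is zero by Lemma 2(c). Hence $f$ is linear and $\mathcal K'\simeq\mathcal K$. This proves (5) with $\epsilon=c$.

*Step 5: the converse.* If $(N-1)m<n$, the subspaces $A^kE$ with $0\le k\le N-2$ do not span $\mathbb R^n$. Changing $A$ on a complement of their span gives infinitely many matrices with the same $\mathcal R_N$.

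If $(N-1)m=n$, then $N\ge3$. By Lemma 2(a), the columns of any $N-1$ of the blocks $B,AB,\dots,A^{N-1}B$ form a basis. Let $\pi$ exchange $0$ and $1$ and fix the other indices. Define $B'=AB$, and define $A'$ by $A'A^{\pi(k)}B=A^{\pi(k+1)}B$ for $0\le k\le N-2$. This system has the same summands as the original one. However, $B'\mathcal U=A\mathcal K$ is a translate of neither $\mathcal K$ nor $A^{N-1}\mathcal K$, by Lemma 2(b). ∎

A zero initial state removes the translation, and one more observation removes the time reversal.

**Corollary 1.** Assume the hypotheses of the uniqueness part of Theorem 1.

(a) If (2) is an equality of sets, then every $\simeq$ in the conclusion is an equality. In particular, $\epsilon=1$ unless $\mathcal K=-\mathcal K$.

(b) If also $\mathcal R_j(A,\mathcal K)\simeq\mathcal R_{j'}(A',\mathcal K')$ for some $j,j'\ge1$ with $j\ne N$, then the first alternative in (5) holds.

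*Proof.* For (a), we may reverse the competitor and assume the first alternative. Let $P(z)=1+z+\dots+z^{N-1}$. The matrices $P(\pm A)$ are invertible because $A$ is free. If $\epsilon=1$ and $\mathcal K'=\mathcal K+v$, then $P(A)v=0$, so $v=0$.

If $\epsilon=-1$, the centers $o,o'\in E$ of $\mathcal K,\mathcal K'$ satisfy $P(A)o=P(-A)o'$. Let $v_1,\dots,v_m$ be a rational basis of $E$. If $o\ne0$, the $m+1$ polynomials $P(z)o$ and $P(-z)v_p$ are independent, contradicting Lemma 2(a). Hence $o=o'=0$.

For (b), the second alternative would give $\mathcal R_{j'}(A',\mathcal K')\simeq\bigoplus_{k=N-j'}^{N-1}A^k\mathcal K$. By (7), $\{N-j',\dots,N-1\}=\{0,\dots,j-1\}$, which forces $j=N$. ∎

Consider the setting of [1], with one input, a known asymmetric interval, and $x[0]=0$. For almost every $A$, Corollary 1 shows that any two reachable sets at different known times determine $(A,b)$, provided the later time is at least $n+2$.

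The explicit assumptions of [1] cannot replace genericity in Theorem 1. They hold for a cyclic permutation matrix with $b=e_1$, yet all $(n-1)!$ such matrices give the same cube $\mathcal R_N$ when $n$ divides $N$.

### D. Symmetric Single-Input Systems

Let $m=1$ and $\mathcal U=[-c,c]$ with $c>0$. Conjecture 1 of [1] assumes that $(A,b)$ is controllable, $A$ is invertible, and $A^2$ has distinct eigenvalues. It asserts that the full sequence of reachable sets from the origin determines $(A,b)$ up to sign. All four pairs $(\pm A,\pm b)$ give the same sequence, so the two signs must be read as independent, as they are in the two-dimensional proof in [1].

Corollary 1 proves this statement for almost every $A$ in every dimension $n\geq2$. The next theorem determines the exceptions.

**Theorem 2.** Let $\mathcal U=[-c,c]$, and let $(A,b)$ be controllable with $A$ invertible. Write the characteristic polynomial of $A$ as $z^n-\sum_{j<n}a_jz^j$, and put $g=\gcd\{n-j:a_j\ne0\}$. Exactly $2^{g+1}$ pairs $(A',b')$ generate the same sequence of reachable sets from the origin. The conjecture, with independent signs, holds in dimension $n$ if and only if $n$ is a power of two.

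*Proof.* Put $x_k=A^kb$. Any $n$ consecutive $x_k$ form a basis. Subtracting consecutive support functions shows that the sequences agree if and only if $A'^kb'=\pm x_k$ for each $k$. Equivalently, $b'=\pm b$ and $A'x_k=t_kx_{k+1}$ for some signs $t_k$.

A linear map with these values exists if and only if the values satisfy the recurrence $x_{k+n}=\sum_ja_jx_{k+j}$, that is,

$$\sum_{j<n}a_j(t_{k+n}-t_{k+j})x_{k+j+1}=0\qquad(k\ge0).$$

This says that $t_{k+n}=t_{k+j}$ whenever $a_j\ne0$. Since $a_0\ne0$, such a sequence has period $n$, and the full condition is equivalent to having period $g$. There are $2^g$ such sequences, they give distinct matrices, and there are two choices of $b'$.

The number $g$ divides $n$. If $g$ is even, the characteristic polynomial is even and $A^2$ has a repeated eigenvalue. Under the assumptions of the conjecture, $g$ is therefore an odd divisor of $n$, and $g=1$ if $n$ is a power of two.

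Otherwise, let $d\ge3$ be an odd divisor of $n$. Take a controllable companion pair with characteristic polynomial $\prod_{i=1}^{n/d}(z^d-i)$. Its roots are nonzero and have distinct squares, while $d$ divides $g$. At least $16$ pairs then share its reachable sets. ∎

## IV. Recovering the System Dynamics

We now solve Problem 2 in case (i), with $N$ and $m$ known. Let $D$ be the set of edge vectors of the observed polytope. By (8), $A$ maps $D\setminus A^{N-1}E$ bijectively onto $D\setminus E$. We guess these two subspaces and recover the bijection from linear invariants.

For a finite spanning set $S\subset\mathbb R^n$, define

$$\langle x,y\rangle_S=x^T\Big(\sum_{v\in S}vv^T\Big)^{-1}y.$$

Then $\langle Mx,My\rangle_{MS}=\langle x,y\rangle_S$ for invertible $M$. We call $\langle x,x\rangle_S$ the *score* of $x$.

For every ordered pair $(E_-,E_+)$ of distinct $m$-dimensional subspaces spanned by elements of $D$, carry out the following steps. Discard the pair if a step fails.

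1. Compute the scores in $S=D\setminus E_+$ and in $S'=D\setminus E_-$. Require that equality of scores gives a unique matching of the pairs $\pm x$ in $S$ with those in $S'$.
2. Choose the sign of the image of one vector. Propagate signs using $\langle Mx,My\rangle_{S'}=\langle x,y\rangle_S$ wherever the right side is nonzero, and solve for $M$.
3. Choose $\xi\in E_-^\perp$ orthogonal to no element of $S'$. Translate the face exposed by $\xi$ into $E_-$, call it $\mathcal K'$, and output the candidates $(\pm M,\mathcal K')$.

There are at most $2|D|^{2m}$ candidates. Each matrix is computed with a number of arithmetic operations polynomial in $n$ and $|D|$.

**Theorem 3.** Let $\mathcal K$ be a polytope, $A$ free, and $(N-1)m>n$. Then some candidate is $(A,\mathcal K')$ with $\mathcal K'\simeq\mathcal K$. Every candidate that regenerates the observed set at time $N$, up to translation, satisfies (5).

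*Proof.* The last claim is Theorem 1(i). For the first, take $E_-=E$ and $E_+=A^{N-1}E$, so that $S'=AS$.

We first show that scores separate the pairs $\pm x$ in $S$. Choose $B_0\in\mathbb R^{n\times m}$ with $B_0B_0^T=\sum_{v\in D(\mathcal K)}vv^T$, and put

$$C=[B_0\ \ AB_0\ \cdots\ A^{N-2}B_0],\qquad\Pi=C^T(CC^T)^{-1}C.$$

Let $\Pi^{(0)},\dots,\Pi^{(N-2)}$ be the $m\times m$ diagonal blocks of $\Pi$. If two elements $A^kB_0u$ and $A^lB_0w$ of $S$ have the same score, then

$$u^T\Pi^{(k)}u=w^T\Pi^{(l)}w.\tag{12}$$

Scores are rational functions of $A$ over $\mathbb F$, so (12) holds identically in $A$. Since $\Pi$ is invariant under changes of state coordinates, it holds identically in $(A,B_0)$.

Replacing $B_0$ by $B_0O$, with $O$ orthogonal, shows that (12) also holds for $Ou$ and $Ow$. Averaging over changes of sign of the rows of $O$ gives

$$\sum_{p=1}^m(Ou)_p^2\,\Pi^{(k)}_{pp}=\sum_{p=1}^m(Ow)_p^2\,\Pi^{(l)}_{pp}.\tag{13}$$

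The diagonal entries of $\Pi$ are linearly independent functions of $(A,B_0)$. To see this, take $A=\operatorname{diag}(\mu_j^m)$ and $(B_0)_{jp}=\mu_j^p$, so that $C_{js}=\mu_j^s$. Let $\Delta_J$ be the minor of $C$ on an $n$-element column set $J$. The Cauchy–Binet formula gives

$$\Pi_{ss}=\sum_{J\ni s}\Delta_J^2\Big/\sum_J\Delta_J^2.$$

The polynomials $\Delta_J^2$ have distinct lexicographic leading monomials. A relation $\sum_s\alpha_s\Pi_{ss}=0$ thus forces $\sum_{s\in J}\alpha_s=0$ for every $J$. As $C$ has more than $n$ columns, all $\alpha_s$ vanish.

Now (13) gives $k=l$ and $(Ou)_1^2=(Ow)_1^2$ for every $O$, so $w=\pm u$. Step 1 therefore finds the matching induced by $A$.

The graph on $S$ that joins $x$ and $y$ when $\langle x,y\rangle_S\ne0$ is connected. Otherwise $S$ would lie in the union of two complementary proper subspaces. This is impossible, because $S$ contains $n+1$ vectors of which any $n$ are independent. Step 2 therefore returns $\pm A$.

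Finally, $\xi$ exposes all of $\mathcal K$ and a single vertex of each $A^k\mathcal K$ with $1\le k<N$. Step 3 thus returns a translate of $\mathcal K$. ∎

## V. Numerical Examples

### A. Identification from One Octagon

The planar example in [1] has $\mathcal U=[-1,1]$ and is identified there from its first four reachable sets. We keep only the fourth, whose vertices are $\pm(27,58)$, $\pm(27,56)$, $\pm(25,50)$, and $\pm(15,28)$. Here $N=n+2$ is the smallest time allowed by Theorem 1. The edge vectors are $\pm2y_s$, where

$$y_0=(0,1),\quad y_1=(1,3),\quad y_2=(5,11),\quad y_3=(21,43).$$

| Direction removed | Remaining vectors | Twice their scores |
|---|---|---|
| $y_0$ | $y_1,y_2,y_3$ | $(26,17,41)/42$ |
| $y_1$ | $y_0,y_2,y_3$ | $(466,281,697)/722$ |
| $y_2$ | $y_0,y_1,y_3$ | $(442,401,841)/842$ |
| $y_3$ | $y_0,y_1,y_2$ | $(26,17,41)/42$ |

Only the first and last rows match, so the order is $y_0,y_1,y_2,y_3$ or its reverse. Steps 2 and 3 give

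$$A=\pm\begin{bmatrix}2&1\\2&3\end{bmatrix},\qquad b=\pm\begin{bmatrix}0\\1\end{bmatrix},$$

together with the time reversals of these pairs. Although these matrices are not free, the table verifies uniqueness at $N=4$ directly.

### B. A Counterexample with a Symmetric Input Set

Let $n=3$, $\mathcal U=[-1,1]$, and

$$A'=\begin{bmatrix}0&0&t_2\\t_0&0&0\\0&t_1&0\end{bmatrix},\qquad b'=\pm e_1,\qquad t_0,t_1,t_2\in\{1,-1\}.$$

All $16$ pairs are controllable, and the eigenvalues of $A'^2$ are the three cube roots of unity. Up to sign, the vectors $A'^kb'$ cycle through $e_1,e_2,e_3$. All $16$ pairs therefore have the same reachable sets at every time, in agreement with Theorem 2 for $g=3$.

## VI. Conclusion

For almost every linear system with fewer inputs than states, one sufficiently late reachable set determines the dynamics up to time reversal, translation, and sign. This holds without knowledge of the convex input set, the initial state, or the elapsed time. For polytopic inputs and a known time, the exact threshold is $(N-1)m>n$, and the dynamics can be recovered from the edges and one face of the set. We also determined the dimensions in which the conjecture of [1] holds.

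We do not claim that the bounds in cases (ii) and (iii) of Theorem 1 are optimal, and we have not described the exceptional matrices of that theorem explicitly. All results assume exact observations, so stability under errors in the observed set remains open.

## References

[1] T. Shafa, R. Dong, and M. Ornik, "Identifying single-input linear system dynamics from reachable sets," arXiv:2309.04340, 2023.

[2] O. Hájek, "Identification of control systems by performance," *Math. Systems Theory*, vol. 5, pp. 349–352, 1971.

[3] M. L. J. Hautus and G. J. Olsder, "A uniqueness theorem for linear control systems with coinciding reachable sets," *SIAM J. Control*, vol. 11, no. 3, pp. 412–416, 1973.

[4] T.-K. Huang and J. Schneider, "Learning linear dynamical systems without sequence information," in *Proc. ICML*, 2009.

[5] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

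[6] X. Hong and M. C. Tsakiris, "Toeplitz unlabeled sensing: Algebraic theory," arXiv:2502.12778, 2025.

[7] M. Boutin and G. Kemper, "On reconstructing $n$-point configurations from the distribution of distances or areas," *Adv. Appl. Math.*, vol. 32, 2004.

[8] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019.

[9] A. Koldobsky, *Fourier Analysis in Convex Geometry*. American Mathematical Society, 2005.

[10] D. Bremner, M. Dutour Sikirić, D. V. Pasechnik, T. Rehn, and A. Schürmann, "Computing symmetry groups of polyhedra," *LMS J. Comput. Math.*, vol. 17, 2014.

[11] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
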